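\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}[theorem]{Definition}
\newtheorem{ex}[theorem]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\DeclareMathOperator{\ovm}{ovm}
\DeclareMathOperator{\qcm}{qcm}
\DeclareMathOperator{\dist}{dist}

\title{\large\bf TRANSIENTS IN ROBUSTLY STABLE SWITCHED SYSTEMS.\\
A DIMENSION--FREE BOUND FOR OVERSHOOTING}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quotation}\small
\noindent{\bf Abstract.}
Linear systems that switch arbitrarily among finitely many, and at least
two, real matrices are considered in the Euclidean norm. Let $\kappa$ be
the reciprocal of the normalized stability radius of such a system with
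respect to constant, independent, unstructured perturbations of its
matrices. It is proved, in discrete and in continuous time, that the
overshoot does not exceed $\exp(C\ln^2(2\kappa))$. The constant $C$ is
absolute: the bound depends neither on the dimension nor on the number of
matrices, and no irreducibility is assumed. The proof rests on a second
result. After a Gaussian perturbation of fixed size, a discrete-time
system of bounded norm has, with high probability, a quasi--controllability
measure bounded below by an inverse power of the dimension. In discrete
time the results are applied to time-varying perturbations and to the
Gelfand formula for the joint spectral radius, whose backward error is
shown to tend to zero uniformly in the dimension.
\end{quotation}

\section{INTRODUCTION}

A stable system may amplify its initial state enormously before it brings
this state to zero. A high rate of decay gives no protection against such
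peaks: a nilpotent matrix of order $N$ and norm $2$ can have a power of
norm $2^{N-1}$. One is thus led to ask which margin of stability does
guarantee a moderate transient, however large the system is. The question
is most pressing for switched systems, in which every switching starts a
new transient.

Kozyakin, Kuznetsov and Pokrovskii \cite{KKP} bounded the overshoot of a
stable system by the reciprocal of its quasi--controllability measure, a
numerical form of irreducibility. This says nothing about reducible
systems, and the estimates of the measure given in \cite{KKP} contain an
$(N-1)$-th power. Bounds that use only the norms of the matrices and the
rate of decay must, by the example above, be exponential in $N$. For
results of this kind see Bochi \cite{Bochi}, and also Colbrook and
Stepaniants \cite{CS}, where a uniform bound for products with the sharp
exponent $N-1$ is obtained.

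For a single matrix the appropriate margin is well known to be the
stability radius \cite{HP}. By the Cauchy formula, the powers of a matrix
are bounded by the reciprocal of its complex stability radius. This fact
and the Kreiss matrix theorem underlie the use of pseudospectra in the
analysis of transients \cite{TE}. The stability radius of a switched
system is defined in the same way (see, e.g., \cite{SN}), but I know of no
earlier dimension-free estimate of the overshoot in terms of it. The
difficulty is as follows. A perturbation that acts at one chosen moment
can send the peak back to the initial direction and so destabilize the
system. A constant perturbation of a matrix acts every time this matrix
occurs in a product, and its contributions may cancel.

The main result of this paper, Theorem~\ref{main}, is that the stability
radius nevertheless controls the overshoot. For a finite family of at
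least two real matrices, in the Euclidean norm,
$$
\ln(\text{overshoot})\le C\ln(2\kappa)\,\min\{\ln(2\kappa),\ln(2N)\},
$$
where $\kappa$ is the reciprocal of the normalized radius and the matrices
are perturbed independently. The left-hand side can be as large as
$\ln(\kappa/6)$. Whether the minimum on the right can be omitted is left
open.

Quasi--controllability is the main tool of the proof, although it is no
longer a hypothesis. Section~2 shows that a small random perturbation
makes any family quasi--controllable in a strong quantitative sense. In
Section~3 this is used to construct a constant perturbation which, along a
suitable product, effectively acts only once. Section~4 contains two
applications.

\section{QUASI--CONTROLLABILITY OF PERTURBED FAMILIES}

A \emph{family} is a tuple $\cA=(A_1,\dots,A_m)$ of real $N\times N$
matrices, $m\ge2$. The Euclidean norm is denoted by $|\cdot|$, the
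corresponding operator norm by $\|\cdot\|$, and
$\|\cA\|=\max_a\|A_a\|$. Operations on families are performed termwise;
in particular, $\cA^T$ is the transposed family, and the distance between
two families is $\|\cA-\cB\|$. The orthogonal projection onto a subspace
$U$ is $P_U$. The letter $C$ denotes absolute constants, not always the
same.

For a word $w=a_1\dots a_t$ of length $|w|=t$ put
$A(w)=A_{a_t}\cdots A_{a_1}$. The empty word gives $I$, and
$A(uv)=A(v)A(u)$. The \emph{joint spectral radius} is
$$
\rho(\cA)=\lim_{t\to\infty}\rho_t(\cA)=\inf_{t\ge1}\rho_t(\cA),\qquad
\rho_t(\cA)=\max_{|w|=t}\|A(w)\|^{1/t}.
$$
It depends continuously on $\cA$; see \cite{Jungers}. In this section time
is discrete.

\subsection{\underline{Partial quasi--controllability measures}}

\begin{defi}
For $s\ge0$ and $1\le d\le N$ put
$$
\qcm_{s,d}(\cA)=\inf_{|x|=1}\ \inf_{\dim U<d}\ \max_{|v|\le s}\
\dist(A(v)x,U),
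$$
where $U$ runs over subspaces of $\R^N$.
\end{defi}

For $d=N$ this is the $s$-measure of quasi--controllability of \cite{KKP}.
For smaller $d$ it tells how far the trajectories can get, in $s$ steps,
from a prescribed subspace of dimension less than $d$. Put
$$
J(d)=\lceil 20\ln(2d)\rceil .
$$

\begin{theorem}\label{smooth}
There is an absolute constant $c_0\in(0,1/16)$ with the following
property. Let $0<\delta\le1\le\Lambda$ and $\|\cA\|+\delta\le\Lambda$. Let
$\cB$ be obtained from $\cA$ by adding $\delta G_1$ to $A_1$ and
$\delta G_2$ to $A_2$, where the entries of $G_1,G_2$ are independent
centered Gaussian variables of variance $1/(9N)$. Then, with a probability
which is positive and at least $1-3e^{-N/2}$, one has
$\|\cB-\cA\|\le\delta$ and
\begin{equation}\label{qbound}
\min\{\qcm_{J(d),d}(\cB),\ \qcm_{J(d),d}(\cB^T)\}\ge\tau^{J(d)}
\quad(1\le d\le N),\qquad \tau=c_0(\delta/\Lambda)^4 .
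\end{equation}
\end{theorem}

It will be essential that the right-hand side of (\ref{qbound}) does not
involve $N$. The proof is a metric version of the dimension count showing
that generic tuples of matrices are dimension expanders; see \cite{LZ} for
this notion. The regularizing effect of Gaussian noise on a single matrix
was established in \cite{BKMS}.

\begin{proof}
Each event $\|G_a\|\le1$ has probability at least $1-e^{-N/2}$
\cite{DS}. For $N=1$ nothing more is needed, so let $N\ge2$. Put
$\sigma=8\Lambda\tau<1$. For $1\le d<N$ put
$$
k=\lfloor\min\{d,N-d\}/8\rfloor,\qquad l=N-d-k\ge1 .
$$
Call $\cB$ \emph{expanding} if, for each such $d$ and all subspaces
$U\perp Z$ of dimensions $d$ and $l$,
\begin{equation}\label{expand}
\max_{a=1,2}\|P_ZB_aP_U\|\ge\sigma .
\end{equation}

\emph{Step 1: the probability of expansion.} By Szarek's theorem
\cite{Szarek}, for $0<\varepsilon<1$ the set of $d$-dimensional subspaces
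of $\R^N$, with the metric $\|P_U-P_{U'}\|$, has an $\varepsilon$-net of
at most $(C_0/\varepsilon)^{d(N-d)}$ elements, where $C_0\ge1$ is
absolute. Fix $d$ and take $\varepsilon=\sigma/\Lambda$. Choose such a net
and, for each of its elements $U_0$, an $\varepsilon$-net of the
$l$-dimensional subspaces $Z_0$ of $U_0^\perp$. Since $k\le d/8$ and
$k\le l/7$, the number of pairs $(U_0,Z_0)$ is at most
$$
(C_0/\varepsilon)^{d(l+k)+lk}\le(C_0/\varepsilon)^{3q/2},\qquad q=dl .
$$
If $\|P_U-P_{U_0}\|\le\varepsilon$, rotation through the principal angles
gives an orthogonal matrix $O$ with $OU=U_0$ and
$\|O-I\|\le2\varepsilon$. For $Z\perp U$ we have $OZ\subset U_0^\perp$,
so $\|P_Z-P_{Z_0}\|\le5\varepsilon$ for some $Z_0$. Hence, if
$\|\cB\|\le\Lambda$ and (\ref{expand}) fails, then for some pair of the
net
\begin{equation}\label{netevent}
\|P_{Z_0}B_aP_{U_0}\|\le7\sigma,\qquad a=1,2 .
\end{equation}

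For a fixed pair these two operators are independent $l\times d$ matrices
whose entries are independent Gaussian variables with standard deviation
$\delta/(3\sqrt N)$. Condition (\ref{netevent}) places each of them in a
Frobenius ball of radius $R=7\sigma\sqrt{\min\{d,l\}}$. The volume of this
ball is at most $(2\pi eR^2/q)^{q/2}$, and the density is at most
$(9N/(2\pi\delta^2))^{q/2}$. As $N\le3\max\{d,l\}$, the probability of
(\ref{netevent}) is at most $(63\sigma/\delta)^{2q}$. The sum over the net
is at most
$$
\bigl(63^4C_0^3\Lambda^3\sigma/\delta^4\bigr)^{q/2}
=\bigl(8\cdot63^4C_0^3c_0\bigr)^{q/2}\le e^{-12q}\le e^{-4N}
$$
if $c_0$ is small enough. The same applies to $\cB^T$. Thus, with
probability at least $(1-e^{-N/2})^2-2Ne^{-4N}$, we have
$\|\cB-\cA\|\le\delta$ and both $\cB$ and $\cB^T$ are expanding. This
number is positive and at least $1-3e^{-N/2}$.

\emph{Step 2: expansion implies (\ref{qbound}).} Let $\cB$ be expanding,
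$\|\cB\|\le\Lambda$ and $|x|=1$. Put
$$
W_j=\sum_{|v|\le j}B(v)xx^TB(v)^T,
$$
the sum being over words in the letters $1,2$. Suppose that $W_j$ has at
least $d$ eigenvalues not less than $\lambda>0$, where $d<N$. Then
$W_j\succeq\lambda P_U$ with $\dim U=d$, and therefore
$$
W_{j+1}\succeq\lambda P_U,\qquad W_{j+1}\succeq\lambda Y,\qquad
Y=B_1P_UB_1^T+B_2P_UB_2^T .
$$
The compression of $Y$ to $U^\perp$ has at least $k+1$ eigenvalues not
less than $\sigma^2$. Otherwise its $l$ lowest eigenvectors would span a
subspace $Z$ violating (\ref{expand}). Let $U'$ be the span of its $k+1$
highest eigenvectors. For $y=u+u'\in U\oplus U'$ we have
$\sigma|u'|\le|Y^{1/2}u'|\le|Y^{1/2}y|+\sqrt2\Lambda|u|$. Both $|u|^2$ and
$|Y^{1/2}y|^2$ are at most $\langle W_{j+1}y,y\rangle/\lambda$, so
$$
|y|^2\le(4\Lambda/\sigma)^2\langle W_{j+1}y,y\rangle/\lambda .
$$
By the minimax principle, $W_{j+1}$ has at least $d+k+1$ eigenvalues not
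less than $(2\tau)^2\lambda$.

Start from $W_0=xx^T$. At each step the number of eigenvalues so obtained
is multiplied by at least $9/8$ as long as it is at most $N/2$. Afterwards
its difference from $N$ is multiplied by at most $7/8$. It therefore
reaches any given $d\le N$ within $16\ln(2d)+2\le J(d)$ steps. So, with
$J=J(d)$, the matrix $W_J$ has $d$ eigenvalues not less than
$(2\tau)^{2J}$. If $\dim U<d$, the span of the corresponding eigenvectors
contains a unit vector $y\perp U$. The sum $W_J$ has at most $4^J$ terms,
hence $|\langle y,B(v)x\rangle|\ge\tau^J$ for some $|v|\le J$.
\end{proof}

\subsection{\underline{Transients of a typical family}}

The next lemma is a normalized form of the a priori bound of \cite{KKP}.
Its proof is included for completeness.

\begin{lemma}\label{twosided}
Let $q=\qcm_{s,N}(\cB)>0$, $\rho=\rho(\cB)$ and
$\Lambda\ge\max\{1,\|\cB\|\}$. Then for $t\ge1$ and $|x|=1$
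$$
q\Lambda^{-s}\rho^t\le\max_{|w|=t}|B(w)x|\le q^{-1}\Lambda^s\rho^t .
$$
\end{lemma}

\begin{proof}
Let $|w|=t$ and let $y$ be a leading right singular vector of $B(w)$. The
definition of $q$ with $U=y^\perp$ gives, for each $z$, a word $v$ such
that $|v|\le s$ and $|B(vw)z|\ge q\|B(w)\|\,|z|$. Repeating this $k$
times, we get a product of length between $kt$ and $k(t+s)$ and of norm at
least $(q\|B(w)\|)^k$. Letting $k\to\infty$ gives
$q\|B(w)\|\le\rho^t\max\{1,\rho\}^s$, and hence the upper bound. For the
lower bound choose $w$ with $\|B(w)\|\ge\rho^t$, take $z=x$ and delete the
last $|v|$ letters of $vw$.
\end{proof}

Theorem~\ref{smooth} with $d=N$ now gives the following result.

\begin{theorem}\label{typical}
In the setting of Theorem~\ref{smooth}, with probability at least
$1-3e^{-N/2}$,
\begin{equation}\label{both}
H^{-1}\rho(\cB)^t\le\max_{|w|=t}|B(w)x|\le H\rho(\cB)^t,\qquad
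H=(2N)^{C\ln(2\Lambda/\delta)},
\end{equation}
for all $t\ge1$ and all unit vectors $x$.
\end{theorem}

For fixed $\Lambda/\delta$ the factor $H$ is thus polynomial in $N$,
whatever the original family was.

\begin{ex}
Let $m=2$, $A_1=A_2=\frac12e_1e_1^T$ and $\|\cB-\cA\|\le\delta<1/4$. Put
$k=\lfloor\log_2N\rfloor$. There are fewer than $N$ words of length less
than $k$, so some unit vector $x$ satisfies $B(v)x\perp e_1$ for all of
them. Then $|B(v)x|\le\delta^k$ whenever $|v|\ge k$. Hence
$\qcm_{s,N}(\cB)\le\delta^k$ for every $s$. Also, $B_1$ has an eigenvalue
within $\delta$ of $1/2$, so (\ref{both}) requires $H\ge(4\delta)^{-k}$.
For pairs of matrices and small $\delta$, the bound (\ref{qbound}) with
$d=N$ and the lower bound in (\ref{both}) are therefore sharp up to the
constant in the exponent.
\end{ex}

\section{OVERSHOOTING}

A family $\cA$ defines the discrete-time system $x(t+1)=A_{a(t)}x(t)$ and
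the continuous-time system $\dot x=A_{a(t)}x$. Their \emph{transition
matrices} are, respectively, the products $A(w)$ and the finite products
of the matrices $e^{tA_a}$, $t\ge0$. The \emph{overshooting measure}
$\ovm(\cA)\ge1$ is the supremum of the norms of the transition matrices,
and $\cA$ is \emph{stable} if it is finite. A stable family has the
\emph{associated norm} $|x|_*=\sup_\Phi|\Phi x|$, where $\Phi$ runs over
the transition matrices. It satisfies
\begin{equation}\label{assoc}
|x|\le|x|_*\le\ovm(\cA)|x|,\qquad |\Phi x|_*\le|x|_* .
\end{equation}

\subsection{\underline{Theorem on a dimension--free bound}}

\begin{defi}
The \emph{stability radius} $r(\cA)$ is the distance from $\cA$ to the set
of families, with the same $m$ and $N$, that are not stable. If
$r(\cA)>0$, put
$$
\kappa(\cA)=\frac{1+\|\cA\|}{r(\cA)}\ \text{ in discrete time},\qquad
\kappa(\cA)=\frac{\|\cA\|}{r(\cA)}\ \text{ in continuous time}.
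$$
\end{defi}

Perturbations by multiples of $I$ show that $r(\cA)\le1$ in discrete time
and $r(\cA)\le\|\cA\|$ in continuous time. In both cases
$\kappa(\cA)\ge1$.

\begin{theorem}\label{main}
There is an absolute constant $C_1$ such that, in discrete and in
continuous time, every family $\cA$ of $m\ge2$ real $N\times N$ matrices
with $r(\cA)>0$ satisfies
$$
\ovm(\cA)\le Q_N(\kappa(\cA)),\qquad
Q_N(\kappa)=\exp\bigl(C_1\ln(2\kappa)\min\{\ln(2\kappa),\ln(2N)\}\bigr).
$$
\end{theorem}

\begin{ex}\label{shift}
Let $N\ge2$, let $S$ be the nilpotent Jordan block of order $N$, and let
$A_1=A_2=2S$. If $\|E\|\le2^{-N}$, then $2S+E$ does not increase the norm
$\sum_{t\ge0}|(2S)^tx|$. Hence in discrete time
$\kappa(\cA)\le3\cdot2^N$, while $\ovm(\cA)=2^{N-1}\ge\kappa(\cA)/6$.
\end{ex}

The plan of the proof is as follows. Near $\cA$ there is a family whose
overshoot $K$ is almost maximal in a neighborhood of controlled size. The
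derivatives of its products with respect to the matrices are then of order
$K$, up to polynomial factors. We exhibit a product, containing two
successive peaks, whose derivative is of order $K^2$ up to a
quasi-polynomial factor. Comparison of the two estimates bounds $K$.

\subsection{\underline{Selection of a dominant term}}

The following lemma will exclude cancellation in a short sum. It uses the
classical device of the central index of a power series.

\begin{lemma}\label{dominant}
Let $J\ge1$ be an integer and $0<\theta<1$. Let $(g_i)_{i\ge0}$ and
$(f_j)_{j\ge0}$ be sequences in $[0,1]$ with
$\max_{i\le J}g_i\ge\theta^J$ and $\max_{j\le J}f_j\ge\theta^J$. Then there
are $i,j\le2J$ such that
$$
g_if_j\ge(2^{-9J}\theta)^{4J},\qquad
g_{i+s}f_{j-s}\le4^{-|s|}g_if_j\quad(-i\le s\le j).
$$
\end{lemma}

\begin{proof}
Put $\theta_k=2^{-k}\theta$ for $k\ge0$. Let $i_k$ and $j_k$ be the least
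indices maximizing $g_i\theta_k^i$ and $f_j\theta_k^j$. Both maxima are at
least $\theta_k^{2J}$. Hence $i_k,j_k\le2J$ and
$g_{i_k},f_{j_k}\ge\theta_k^{2J}$.

The sequences $i_k$ and $j_k$ are nonincreasing, and $i_k+j_k$ takes at
most $4J+1$ values. Comparing the indices $0,2,\dots,8J+2$, we find
$1\le k\le8J+1$ such that $i_{k-1}=i_k=i_{k+1}=:i$ and
$j_{k-1}=j_k=j_{k+1}=:j$. This gives the first assertion. Maximality at
$\theta_{k-1}$ for $s>0$ and at $\theta_{k+1}$ for $s<0$ gives
$g_{i+s}\theta_k^s\le2^{-|s|}g_i$. Similarly,
$f_{j-s}\theta_k^{-s}\le2^{-|s|}f_j$. It remains to multiply these two
inequalities.
\end{proof}

\subsection{\underline{Peaks that are almost locally maximal}}

\begin{lemma}\label{local}
Let $0<\Delta\le1\le\Lambda$, $L=2\Lambda/\Delta$ and
$\|\cD\|+\Delta\le\Lambda$. Let $K=\|D(w_0)\|$ for some word $w_0$.
Suppose that $\|B(w)\|\le3K$ for all words $w$ and all families $\cB$ with
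$\|\cB-\cD\|\le\Delta$. Then
$$
\ln K\le C\ln L\,\min\{\ln L,\ln(2N)\}.
$$
\end{lemma}

\begin{proof}
We may assume that $n=|w_0|\ge1$. The hypothesis applied to
$(1+\Delta/\Lambda)\cD$ gives $(1+\Delta/\Lambda)^n\le3$, whence $n\le L$.

\emph{Step 1: an upper bound for derivatives.} Let
$\|\cB-\cD\|\le\Delta/2$ and $\|E_a\|\le1$. The product of the matrices
$B_a+sE_a$ along a word $w$ is a polynomial in $s$ of degree at most
$|w|$, and its norm is at most $3K$ for real $|s|\le\Delta/2$. Bernstein's
inequality \cite{BE} states that
$|P'(0)|\le(\deg P)\max_{[-1,1]}|P|$ for a real polynomial $P$. Applied to
the matrix coefficients of the product, it gives
\begin{equation}\label{deriv}
\Bigl\|\sum_{w=uav}B(v)E_aB(u)\Bigr\|\le\frac{6|w|K}{\Delta}\le3|w|LK .
\end{equation}
The sum is over all positions in $w$, and $a$ is the letter at the
position.

\emph{Step 2: passage to a quasi--controllable family.} Put
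$\delta=1/(6L^2)\le\Delta/2$. By Theorem~\ref{smooth} there is a family
$\cB$ with $\|\cB-\cD\|\le\delta$ which satisfies (\ref{qbound}), and here
$\tau\ge L^{-C}$. Fix this family. Integration of (\ref{deriv}) along the
segment from $\cD$ to $\cB$ shows that the peak survives:
$$
\|B(w_0)\|\ge K-3nLK\delta\ge K/2 .
$$
Since $\rho(\cB)\le1$, Lemma~\ref{twosided} gives
$K/2\le(\Lambda/\tau)^{J(N)}$, that is, $\ln K\le C\ln L\ln(2N)$. This
proves the lemma if $N\le n$. It remains to show that
$\ln K\le C\ln^2L$ when $N\ge n+1$.

\emph{Step 3: a perturbation that does not act during the peaks.} Put
$J=J(n+1)\le C\ln L$. Choose unit vectors $\xi,\eta$ such that
$x=B(w_0)\xi$ and $p=B(w_0)^T\eta$ have norms at least $K/2$. The
subspaces
\begin{align*}
U&=\operatorname{span}\{B(u)\xi:\ u\text{ is a prefix of }w_0,\ |u|<n\},\\
V&=\operatorname{span}\{B(v)^T\eta:\ v\text{ is a suffix of }w_0,\ |v|<n\}
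\end{align*}
have dimensions at most $n$. By (\ref{qbound}) with $d=n+1$ there are unit
vectors $c\perp U$ and $b\perp V$ such that
$$
\max_{|u|\le J}|\langle c,B(u)x\rangle|\ge\tau^JK/2,\qquad
\max_{|v|\le J}|\langle b,B(v)^Tp\rangle|\ge\tau^JK/2 .
$$
For arbitrary words $u,v$ put
$$
g(u)=\frac{\langle c,B(w_0u)\xi\rangle}{3K},\qquad
f(v)=\frac{\langle\eta,B(vw_0)b\rangle}{3K}.
$$
By the hypothesis, $|g|\le1$ and $|f|\le1$.

Take $E_1=bc^T$ and $E_a=0$ for $a\ne1$. Take $w=w_0zw_0$, where the word
$z$ will be chosen below. Apply the matrix in (\ref{deriv}) to $\xi$ and
form the scalar product with $\eta$. The result is
$$
\sum_{w=u1v}\langle c,B(u)\xi\rangle\,\langle\eta,B(v)b\rangle .
$$
If the distinguished letter lies in the first copy of $w_0$, the first
factor vanishes because $c\perp U$. If it lies in the second copy, the
second factor vanishes because $b\perp V$. Only the positions in $z$
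remain, and so
\begin{equation}\label{short}
9K^2\Bigl|\sum_{z=u1v}g(u)f(v)\Bigr|\le3(2n+|z|)LK .
\end{equation}

\emph{Step 4: the choice of $z$.} Put $g_i=\max_{|u|=i}|g(u)|$ and
$f_j=\max_{|v|=j}|f(v)|$. As $\tau^J/6\ge(\tau/2)^J$,
Lemma~\ref{dominant} applies with $\theta=\tau/2$. Let $i,j$ be the
indices it provides. Let $u_*$ and $v_*$ be words at which $g_i$ and $f_j$
are attained, and put $z=u_*1v_*$.

One term of the sum in (\ref{short}) has modulus $g_if_j$. The term whose
position is shifted by $s\ne0$, if it is present, has modulus at most
$g_{i+s}f_{j-s}$. Since $\sum_{s\ne0}4^{-|s|}=2/3$, the whole sum has
modulus at least $g_if_j/3$. Therefore
$$
K\le(2n+4J+1)\,L\,(2^{9J+1}/\tau)^{4J}\le\exp(C\ln^2L).\qedhere
$$
\end{proof}

\subsection{\underline{Proof of the theorem in discrete time}}

The first part of the argument applies to both kinds of time. Write
$r=r(\cA)$, $\kappa=\kappa(\cA)$ and
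$$
M(s)=\sup\{\ovm(\cB):\ \|\cB-\cA\|\le s\}.
$$
This nondecreasing function is finite for $s<r$. Indeed, let
$\|\cB-\cA\|<r$. For a small $\varepsilon>0$ the family
$(1+\varepsilon)\cB$ in discrete time, or $\cB+\varepsilon I$ in
continuous time, is stable. Its associated norm does not increase along
the trajectories of any family sufficiently close to $\cB$. So $\ovm$ is
bounded near $\cB$, and compactness gives the claim.

We now argue as in Borel's lemma on increasing functions. Put $s_1=0$ and
$s_{j+1}=s_j+r/(2j^2)$, so that $s_j<\pi^2r/12<r$. The sequence $M(s_j)$
is bounded, and thus it cannot double at every step. At the first index
$j$ with $M(s_{j+1})\le2M(s_j)$ we have
\begin{equation}\label{borel}
M(s_{j+1})\le2M(s_j),\qquad M(s_j)\ge2^{j-1}\ovm(\cA)\ge2^{j-1}.
\end{equation}

Let time be discrete. Choose $\cD$ with $\|\cD-\cA\|\le s_j$ and a word
$w_0$ with $\|D(w_0)\|\ge\frac23M(s_j)$. Lemma~\ref{local} applies with
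$\Lambda=1+\|\cA\|$, $\Delta=r/(2j^2)$ and $L=4\kappa j^2$. It yields
$$
\ln M(s_j)\le C\ln L\,\min\{\ln L,\ln(2N)\}.
$$
By (\ref{borel}), $j\le C\ln^2(4\kappa j^2)$. Hence
$j\le C\ln^2(2\kappa)$ and $\ln L\le C\ln(2\kappa)$. Since
$\ovm(\cA)\le M(s_j)$, the theorem follows in discrete time. \qed

\subsection{\underline{Proof of the theorem in continuous time}}

Rescale time so that $\|\cA\|=1/2$. Then $r=1/(2\kappa)$, and all families
within distance $r$ of $\cA$ have norm at most $1$. Take $j$ as in
(\ref{borel}) and put
$$
\Delta=r/(4j^2),\qquad K=M(s_{j+1}),\qquad
\nu=\lceil\log_2(2K)\rceil\ge j .
$$
We show that an Euler discretization with a moderately small step is
robustly stable.

Let $\|\cB-\cA\|\le s_j+\Delta$. The family $\cB'=\cB+\Delta I$ has
overshooting measure at most $K$. Let $\|\cdot\|_*$ be the operator norm
induced by its associated norm. By (\ref{assoc}),
$\|e^{tB'_a}\|_*\le1$ for $t\ge0$, and $\|(B'_a)^k\|_*\le K$ for all $k$.
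For $0\le t\le\nu/6$ the Taylor polynomial of $e^{tB'_a}$ of degree $\nu$
therefore has norm at most
$$
1+K\sum_{k>\nu}(et/k)^k\le1+K2^{-\nu}\le2 .
$$
Markov's inequality \cite{BE} states that
$|P'(0)|\le2(\deg P)^2T^{-1}\max_{[0,T]}|P|$. It gives
$\|B'_a\|_*\le24\nu$, and so $\|B_a\|_*\le25\nu$. Put
$h=\Delta/(25\nu)^2$. Taylor's formula with integral remainder now gives
$$
\|I+hB_a\|_*\le e^{-h\Delta}+\tfrac12h^2(25\nu)^2
=e^{-h\Delta}+\tfrac12h\Delta\le1 .
$$
Thus $I+h\cB$ is stable in discrete time.

It follows that, whenever $\|\cD-\cA\|\le s_j$, the discrete-time
stability radius of $I+h\cD$ is at least $h\Delta$. Hence
$$
\kappa(I+h\cD)\le\kappa':=3/(h\Delta)\le C\kappa^2\nu^6 .
$$
Each matrix $e^{tD_a}=e^{-t/h}\sum_k\frac{(t/h)^k}{k!}(I+hD_a)^k$ is an
average of powers of $I+hD_a$. So the continuous-time overshoot of $\cD$
does not exceed the discrete-time overshoot of $I+h\cD$, and the case
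already proved gives
\begin{equation}\label{euler}
\ln M(s_j)\le C\ln(2\kappa')\min\{\ln(2\kappa'),\ln(2N)\}.
\end{equation}
By (\ref{borel}) and (\ref{euler}),
$\nu\le3+\log_2M(s_j)\le C\ln^2(2\kappa\nu)$. Therefore
$\nu\le C\ln^2(2\kappa)$ and $\ln(2\kappa')\le C\ln(2\kappa)$.
Substitution into (\ref{euler}) completes the proof. \qed

\section{ROBUSTNESS}

In this section time is discrete. Let $r(\cA)>0$ and
$\kappa=\kappa(\cA)$. The family $\cA'=(1+\frac1{2\kappa})\cA$ lies within
distance $r(\cA)/2$ of $\cA$, so $\kappa(\cA')\le2\kappa+1\le3\kappa$.
Theorem~\ref{main} for $\cA'$ bounds both the height and the duration of
the transient:
\begin{equation}\label{decay}
\|A(w)\|\le Q_N(3\kappa)\Bigl(1+\frac1{2\kappa}\Bigr)^{-|w|}.
\end{equation}

\subsection{\underline{Time-varying perturbations}}

Robustness against constant errors in the matrices implies robustness
against time-varying and nonlinear ones, with a loss that is bounded
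independently of the dimension.

\begin{theorem}
Let $r(\cA)>0$ and $\kappa=\kappa(\cA)$. Suppose that
$$
x(t+1)=A_{a(t)}x(t)+\varphi(t),\qquad
|\varphi(t)|\le\frac{|x(t)|}{6\kappa Q_N(3\kappa)}\qquad(t\ge0).
$$
Then $|x(t)|\le Q_N(3\kappa)\bigl(1-\frac1{6\kappa}\bigr)^t|x(0)|$ for all
$t\ge0$.
\end{theorem}

\begin{proof}
Use the norm associated with $\cA'$. By (\ref{assoc}),
$|A_ax|_*\le(1-\frac1{3\kappa})|x|_*$ and
$|\varphi(t)|_*\le|x(t)|_*/(6\kappa)$. Add these inequalities, iterate,
and apply (\ref{assoc}) again.
\end{proof}

\subsection{\underline{Backward error of the Gelfand formula}}

The convergence $\rho_t(\cA)\to\rho(\cA)$ is not uniform in the dimension.
For the pair $(S,S)$, with $S$ as in Example~\ref{shift}, one has
$\rho_t=1$ for all $t<N$, whereas $\rho=0$. Dimension-dependent error
bounds were given by Kozyakin \cite{Koz}. The convergence becomes uniform
if the error is measured in the data.

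\begin{theorem}
Let $\|\cA\|\le1$, $0<\varepsilon\le1$ and
$$
t\ge C\varepsilon^{-1}\ln(2/\varepsilon)\,
\min\{\ln(2/\varepsilon),\ln(2N)\},
$$
where $C$ is a sufficiently large absolute constant. Then
$\rho_t(\cA)=\rho(\cB)$ for some family $\cB$ with
$\|\cB-\cA\|\le\varepsilon$.
\end{theorem}

\begin{proof}
Put $s=\rho_t(\cA)$, so that $\rho(\cA)\le s\le1$. Suppose that there is
no such $\cB$. By continuity, $\rho<s$ on the whole ball
$\|\cB-\cA\|\le\varepsilon$. Then $s>0$ and $r(\cA/s)\ge\varepsilon/s$,
whence $\kappa(\cA/s)\le2/\varepsilon$. Inequality (\ref{decay}) for
$\cA/s$ gives
$$
1=s^{-t}\max_{|w|=t}\|A(w)\|\le Q_N(6/\varepsilon)(1+\varepsilon/4)^{-t}.
$$
This is false for the stated values of $t$.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{BKMS} J.~Banks, A.~Kulkarni, S.~Mukherjee and N.~Srivastava.
Gaussian regularization of the pseudospectrum and Davies' conjecture.
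\emph{Comm. Pure Appl. Math.} 74 (2021), 2114--2131.

\bibitem{Bochi} J.~Bochi. Inequalities for numerical invariants of sets of
matrices. \emph{Linear Algebra Appl.} 368 (2003), 71--81.

\bibitem{BE} P.~Borwein and T.~Erd\'elyi. \emph{Polynomials and Polynomial
Inequalities}. Springer, 1995.

\bibitem{CS} M.~J.~Colbrook and G.~Stepaniants. Numerical linear algebra,
explained: twenty problem resolutions. arXiv:2611.40370 (2026).

\bibitem{DS} K.~R.~Davidson and S.~J.~Szarek. Local operator theory,
random matrices and Banach spaces. In \emph{Handbook of the Geometry of
Banach Spaces}, Vol.~I, North-Holland, 2001, 317--366.

\bibitem{HP} D.~Hinrichsen and A.~J.~Pritchard. Stability radii of linear
systems. \emph{Systems Control Lett.} 7 (1986), 1--10.

\bibitem{Jungers} R.~Jungers. \emph{The Joint Spectral Radius: Theory and
Applications}. Springer, 2009.

\bibitem{Koz} V.~S.~Kozyakin. On accuracy of approximation of the spectral
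radius by the Gelfand formula. \emph{Linear Algebra Appl.} 431 (2009),
2134--2141.

\bibitem{KKP} V.~S.~Kozyakin, N.~A.~Kuznetsov and A.~V.~Pokrovskii.
Transients in quasi-controllable systems. Overshooting, stability and
instability. Posted on arXiv, September 2009.

\bibitem{LZ} A.~Lubotzky and E.~Zelmanov. Dimension expanders.
\emph{J. Algebra} 319 (2008), 730--738.

\bibitem{SN} N.~K.~Son and L.~V.~Ngoc. On robust stability of switched
linear systems. \emph{IET Control Theory Appl.} 14 (2020), 19--29.

\bibitem{Szarek} S.~J.~Szarek. Nets of Grassmann manifold and orthogonal
group. In \emph{Proceedings of Research Workshop on Banach Space Theory
(Iowa City, 1981)}, University of Iowa, 1982, 169--185.

\bibitem{TE} L.~N.~Trefethen and M.~Embree. \emph{Spectra and
Pseudospectra}. Princeton University Press, 2005.

\end{thebibliography}

\end{document}
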